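\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{The Optimal Safety Deficit of Byzantine Aggregation:\\ A Centerpoint Theorem Beyond Its Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When $f$ of $n$ vectors in $\R^d$ are Byzantine, an aggregate can always be kept in the convex hull of the good vectors only if $n>(d+1)f$. Tran, Truong, and Le measure failure by the safety deficit, the fraction of the aggregate that the good vectors cannot account for, and show that it controls federated submodular maximization. We determine the least deficit that a rule can guarantee. For all $n$, $f$, and $d$, it is the largest value of a $(d+1)\times n$ win--lose matrix game with at most $f$ ones per row. As a function of the Byzantine rate, the optimum is a staircase whose lowest step is the centerpoint theorem. The same formula gives the exact limits of synchronous and asynchronous vector consensus for every $n>3f$. We also characterize all guarantees available to rules that do not know $f$. The shape of the set of valid updates matters. For top-$r$ votes, under mild size conditions, no rule improves on the plain mean. For the Euclidean ball, in every dimension, some rule improves on it whenever $f$ does not divide $n$, and we find the gain up to an absolute constant. Finally, a depth certificate in a low-dimensional projection has an exact price, which shows that the factor three in the bound for $\mathsf{SafeGM}$ is tight even with unpredictable projections.
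\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
A federated system repeatedly merges $n$ client updates into one vector, although an adversary may have written $f$ of them. Ideally the result is \emph{safe}, meaning that it belongs to the convex hull of the good updates. In $\R^d$ this can be guaranteed exactly when $n>(d+1)f$ \cite{rado,vg}, a condition that applications seldom meet.

In their work on federated submodular maximization (FSM), Tran, Truong, and Le \cite{defsm} replace this yes-or-no requirement by a number. A validity filter confines all updates to a convex set $\PP$. An aggregate has \emph{safety deficit} at most $s$ if it is a mixture of a safe point, with weight $1-s$, and an arbitrary point of $\PP$, with weight $s$. They prove that an average deficit $s$ gives the federated continuous greedy algorithm \cite{rafiey} the ratio $1-\mathrm{e}^{-(1-s)}$, up to heterogeneity and discretization terms. They note that the mean has deficit at most $f/n$. Their own rule, $\mathsf{SafeGM}$, lifts a deep point from a random plane. It does better than the mean in their experiments, but its proved bound is $3f/n$.

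\textbf{Problem. } What is the least safety deficit that any rule can guarantee? The known bounds are $0$ for $n>(d+1)f$ and $f/n$ otherwise. To our knowledge, neither a better rule nor a quantitative lower bound has been given beyond that threshold.

\textbf{Challenges. } One point must be close to $\binom nf$ hulls at once. The mean ignores their geometry, while a centerpoint can have deficit $1$ as soon as the threshold is crossed. The answer may also depend on the shape of $\PP$ and on whether the rule is told $f$. It turns out to depend on both.

\textbf{Contributions. } We show that the worst case in dimension $d$ is a purely combinatorial problem about $d+1$ sets of clients, and then study particular sets $\PP$.
\begin{itemize}
\item \underline{Exact optimum}: The least deficit is the largest value of a win--lose game with $d+1$ rows, $n$ columns, and at most $f$ ones per row (Theorem~\ref{thm:exact}). At Byzantine rate $\beta$, it is $\beta$ rounded down to the value of a $(d+1)\times(d+1)$ win--lose game. This extends the two classical thresholds of vector consensus to every $n>3f$ (Theorem~\ref{thm:consensus}).
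\item \underline{Unknown Byzantine count}: We characterize every guarantee that a rule can give for all $f$ at once (Theorem~\ref{thm:profile}). In particular, for each $t<n/(d+1)$, one point has deficit at most $(f-t)_+/(n-(d+1)t)$ for every $f$. These are exactly the minimal convex guarantees (Theorem~\ref{thm:graceful}).
\item \underline{Role of the filter}: Beyond the threshold, every $\PP$ has optimal deficit between $1/\lceil n/f\rceil$ and $f/n$ (Proposition~\ref{prop:every}). The FSM polytope sits at the upper end (Theorem~\ref{thm:fsm}). The Euclidean ball gains a constant fraction of this interval in every dimension (Theorem~\ref{thm:ball}).
\item \underline{Price of a projected certificate}: Requiring depth above $t$ in a $k$-dimensional projection raises the optimal deficit of a lift to $\min\{1,f/(n-kt)\}$ (Theorem~\ref{thm:lift}). The factor three of $\mathsf{SafeGM}$ is thus forced by its certificate.
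\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes notation. Section~\ref{sec:optimal} solves the general problem, and Section~\ref{sec:analysis} treats particular filters and rules. Section~\ref{sec:numbers} gives numerical values and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
\textbf{Exact safety. } Rado's centerpoint theorem \cite{rado} provides a safe point when $n>(d+1)f$. Its standard proof uses Helly's theorem, as do our general upper bounds. For $n>3f$, safe consensus is possible iff $n>(d+1)f$ in synchronous networks \cite{vg}, and safe approximate consensus is possible iff $n>(d+2)f$ in asynchronous ones \cite{mh,vg}. Dutta and Pisula \cite{dp} compute nearly optimal centerpoints in time polynomial in the dimension. All these results concern deficit zero.

\textbf{Relaxed validity. } Xiang and Vaidya \cite{xv} allow the output to lie within a distance $\delta$ of the good hull. They show that, for unbounded inputs, a fixed $\delta$ leaves the thresholds unchanged, and they bound an input-dependent $\delta$ in several cases. Recent work relaxes the hull to a multiple of the smallest ball enclosing the good inputs \cite{cmms,ms}. The closest geometric result is the no-dimension centerpoint theorem of Adiprasito et al.\ \cite{abmt}. For $n$ points in the Euclidean unit ball, it gives a ball of radius $1/\sqrt m$ such that every half-space containing it holds at least $n/m$ of the points. Section~\ref{sec:ball} sharpens this radius.

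\textbf{Capped weights and games. } Convex combinations with capped coefficients, which $\mathsf{SafeGM}$ uses for lifting, form the zonoid regions of Koshevoy and Mosler \cite{km}. For scalars, Su and Vaidya \cite{sv} express trimmed averages as well-spread combinations of good values. Win--lose games have a rich set of values: Hansen et al.\ \cite{hipt} give examples whose values approach $1/2$ exponentially fast in the number of rows. We know of no earlier link between these values and the centerpoint theorem.

\section{Preliminaries}\label{sec:background}
\subsection{Threat Model}
Let $\PP\subset\R^d$ be compact and convex, with $d\ge1$. Clients $[n]=\{1,\dots,n\}$ submit updates $\w_1,\dots,\w_n\in\PP$. An unknown set $B\subsetneq[n]$ is bad, and $H_B\triangleq\conv\{\w_j:j\notin B\}$ is the good hull. A rule maps the updates to a point of $\PP$.

\begin{definition}[Safety deficit \cite{defsm}]
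For $\w\in\PP$, let $\sigma_B(\w)\triangleq\min\{s\in[0,1]:\w\in(1-s)H_B+s\PP\}$.
\end{definition}

The set $(1-s)H_B+s\PP$ is compact and convex, and it grows with $s$. For $1\le f<n$, the optimal deficits are
\[
s_{\PP}(n,f)\triangleq\sup_{\w_1,\dots,\w_n\in\PP}\ \min_{\w\in\PP}\ \max_{|B|\le f}\sigma_B(\w),
\qquad
s_d(n,f)\triangleq\sup_{\PP\subset\R^d}s_{\PP}(n,f).
\]
For a probability vector $\lambda$ on $[n]$, write $\lambda(B)=\sum_{j\in B}\lambda_j$. Separating the good terms from the bad ones gives, as in \cite{defsm},
\begin{equation}\label{eq:upper}
\sigma_B\Big(\sum_j\lambda_j\w_j\Big)\le\lambda(B).
\end{equation}
Call an affine function $\phi$ a \emph{witness} for $B$ if $\phi\le1$ on $\PP$ and $\phi(\w_j)\le0$ for all $j\notin B$. Then $\phi\le s$ on $(1-s)H_B+s\PP$, and so
\begin{equation}\label{eq:lower}
\sigma_B(\w)\ge\phi(\w)\qquad\text{for all }\w\in\PP.
\end{equation}

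\subsection{Win--Lose Games}
Sets $B_1,\dots,B_m\subseteq[n]$ are the rows of an $m\times n$ matrix of zeros and ones, called a \emph{win--lose game}. By the minimax theorem, its value is
\[
\min_\lambda\max_i\lambda(B_i)=\max_c\min_j\sum_i c_i\one[j\in B_i],
\]
where $\lambda$ and $c$ are probability vectors. Let $\gamma_m(n,f)$ be the largest value subject to $|B_i|\le f$ for all $i$. The uniform $\lambda$ shows that $\gamma_m(n,f)\le f/n$. A game has value zero iff some column is uncovered, so $\gamma_m(n,f)=0$ iff $n>mf$.

Let $\Gamma_m$ be the set of values of games with $m$ rows. A basic optimal $\lambda$ is rational and uses at most $m$ columns, so $\Gamma_m$ is also the finite set of values of $m\times m$ games. Put $\lfloor\beta\rfloor_m\triangleq\max\{v\in\Gamma_m:v\le\beta\}$.

\section{The Optimal Safety Deficit}\label{sec:optimal}
\subsection{Achievable Guarantees}
A rule that is not told $f$ has one bound for each possible $f$. We treat all such lists of bounds together.

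\begin{definition}[Achievable profile]
A \emph{profile} $(p_0,\dots,p_{n-1})\in[0,1]^n$ is \emph{achievable in dimension $d$} if, for every $\PP\subset\R^d$ and all updates, some $\w\in\PP$ satisfies $\sigma_B(\w)\le p_{|B|}$ for every $B\subsetneq[n]$.
\end{definition}

The following lemma turns any game with $d+1$ rows into an instance in $\R^d$.

\begin{lemma}[Realizing a game]\label{lem:hard}
Let $B_0,\dots,B_d\subsetneq[n]$, let $c$ be a probability vector, and put $a_j=\sum_ic_i\one[j\in B_i]$. Suppose that $v\triangleq\min_ja_j>0$. Then
\[
\PP=\{\y\in[0,1]^{d+1}:\langle c,\y\rangle=v\},\qquad \w_j[i]=\frac{v}{a_j}\,\one[j\in B_i]
\]
is an instance in a copy of $\R^d$. Every $\w\in\PP$ satisfies $\sigma_{B_i}(\w)\ge\w[i]$ for all $i$, and hence $\sum_ic_i\sigma_{B_i}(\w)\ge v$.
\end{lemma}
\begin{proof}
The set $\PP$ lies in a hyperplane of $\R^{d+1}$. It contains $\w_j$, because $v\le a_j$ and $\langle c,\w_j\rangle=v$. The $i$-th coordinate is a witness for $B_i$, so \eqref{eq:lower} applies.
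\end{proof}

\begin{theorem}[All achievable profiles]\label{thm:profile}
A profile $p$ is achievable in dimension $d$ if and only if, for all $B_0,\dots,B_d\subsetneq[n]$, there is a probability vector $\lambda$ with $\lambda(B_i)\le p_{|B_i|}$ for every $i$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $K_B=(1-p_{|B|})H_B+p_{|B|}\PP$. Any $d+1$ of these convex sets share a point, namely $\sum_j\lambda_j\w_j$, by \eqref{eq:upper}. Helly's theorem gives a point common to all of them.

\emph{Necessity.} Suppose that $B_0,\dots,B_d$ admit no such $\lambda$. Then $\min_\lambda\max_i(\lambda(B_i)-p_{|B_i|})>0$. By the minimax theorem, some probability vector $c$ satisfies
\[
v\triangleq\min_j\sum_ic_i\one[j\in B_i]>\sum_ic_i\,p_{|B_i|}.
\]
In the instance of Lemma~\ref{lem:hard}, every $\w$ therefore has $\sigma_{B_i}(\w)>p_{|B_i|}$ for some $i$.
\end{proof}

\textbf{Remark (randomness and computation). } Lemma~\ref{lem:hard} holds for every $\w$, so it also bounds the expected deficit of a randomized rule against a bad set chosen in advance. An optimal rule need not know $\PP$, since it can use the convex hull of the updates in its place. For a nondecreasing profile, it need only consider the $O(n^d)$ sets $B$ cut off by open half-spaces. Indeed, a linear function $\phi$ that is larger at $\w$ than on $K_B$ is also larger at $\w$ than on $K_{B'}$, where $B'=\{j:\phi(\w_j)>\max_{H_B}\phi\}\subseteq B$. The rule is then a linear program of size $n^{O(d)}$.

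\subsection{Known Byzantine Count}
\begin{theorem}[Exact optimum]\label{thm:exact}
For all $d\ge1$ and $1\le f<n$,
\[
s_d(n,f)=\gamma_{d+1}(n,f).
\]
For every $\beta\in(0,1)$, the maximum of $s_d(n,f)$ over all $n,f$ with $f\le\beta n$ is $\lfloor\beta\rfloor_{d+1}$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:profile} to the profile that equals $s$ up to $f$ and $1$ afterwards. Sets larger than $f$ impose no condition, so this profile is achievable iff $s\ge\gamma_{d+1}(n,f)$.

If $f\le\beta n$, then $\gamma_{d+1}(n,f)$ belongs to $\Gamma_{d+1}$ and is at most $\beta$. Conversely, take a game of value $v=\lfloor\beta\rfloor_{d+1}$ and a rational optimal $\lambda$, with a common denominator $n\ge1/\beta$. Repeat column $j$ exactly $n\lambda_j$ times. The new game has $n$ columns, value $v$, and at most $vn\le\beta n$ ones in each row.
\end{proof}

\textbf{Remark (a centerpoint theorem at every depth). } The theorem has a form that mentions no adversary. The convex hull of any $n$ points of $\R^d$ contains a point $\w$ such that every nonnegative concave function $g$ on the hull satisfies
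\[
g(\w)\ \ge\ \big(1-\gamma_{d+1}(n,f)\big)\,g_{(f+1)},
\]
where $g_{(f+1)}$ is the $(f+1)$-th smallest value of $g$ at the points. To see this, let $B$ consist of the $f$ points with the smallest values. The functions $1-\y[i]$ in Lemma~\ref{lem:hard} show that the constant is best possible. It equals $1$ precisely in the range of Rado's theorem.

\textbf{Remark (the first staircases). } Transposing and complementing a square game shows that $\Gamma_m$ is symmetric about $1/2$. If $m\le4$ and a game has value $u\in(0,1/2)$, some column has a single one, since otherwise the uniform $c$ earns $2/m$. Now $1/u$ is the least total weight on the rows that covers each column with weight at least $1$. Deleting the row of that single one, and the columns it covers, lowers this total by exactly $1$. Thus $u=v/(1+v)$ with $v\in\Gamma_{m-1}$, and the step can be reversed. Starting from $\Gamma_1=\{0,1\}$, we get
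\[
\Gamma_2=\{0,\tfrac12,1\},\qquad
\Gamma_3=\{0,\tfrac13,\tfrac12,\tfrac23,1\},\qquad
\Gamma_4=\{0,\tfrac14,\tfrac13,\tfrac25,\tfrac12,\tfrac35,\tfrac23,\tfrac34,1\}.
\]
Against an arbitrary Byzantine minority, the optimal deficit is therefore $1/3$ in the plane and $2/5$ in $\R^3$.

\subsection{Unknown Byzantine Count}
One design goal of \cite{defsm} is that no party needs to know $f$. The next theorem gives a family of optimal rules with this property. It starts at the guarantee of the mean, for $t=0$, and ends at that of a centerpoint.

\begin{theorem}[Optimal graceful degradation]\label{thm:graceful}
Let $0\le t<n/(d+1)$ be real, and put
\[
p_f=\min\Big\{1,\ \frac{(f-t)_+}{n-(d+1)t}\Big\}.
\]
(i) The profile $p$ is achievable in dimension $d$.
(ii) If $t$ is an integer, no other achievable profile is entrywise at most $p$.
(iii) Let $g:[0,1]\to[0,\infty)$ be convex with $g(0)=0$. The profile $\min\{1,g(f/n)\}$ is achievable for every $n$ iff there is $\alpha\in[0,\frac1{d+1})$ with $g(\beta)\ge(\beta-\alpha)_+/(1-(d+1)\alpha)$ for all $\beta$.
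\end{theorem}
\begin{proof}
(i) Given $B_0,\dots,B_d$, choose functions $0\le\rho_i\le\one_{B_i}$ on $[n]$ with sums $\min\{t,|B_i|\}$. The function $\nu=1-\max_i\rho_i$ has total mass at least $n-(d+1)t$, and $\nu(B_i)\le(|B_i|-t)_+$. Normalize $\nu$ and apply Theorem~\ref{thm:profile}.

(ii) Let $p'\le p$ be achievable. By Theorem~\ref{thm:profile}, $\sum_ip'_{|B_i|}\ge1$ whenever $B_0,\dots,B_d$ partition $[n]$. For $t<f\le n-dt$, use parts of sizes $f$ and $n-f-(d-1)t$, and $d-1$ parts of size $t$. For $f>n-dt$, use one part of size $f$ and $d$ parts of size at most $t$. In both cases $\sum_ip_{|B_i|}=1$, which forces $p'_f=p_f$. For $f\le t$ we have $p_f=0$.

(iii) Sufficiency is (i) with $t=\alpha n$. For necessity, put $\beta_0=1/(d+1)$. Taking $n=d+1$ and singletons gives $g(\beta_0)\ge\beta_0$. A subgradient $a$ of $g$ at $\beta_0$ satisfies $a\ge1$, since $g(0)=0$. With $\alpha=\beta_0(1-1/a)$, we obtain
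\[
g(\beta)\ge\beta_0+a(\beta-\beta_0)=\frac{\beta-\alpha}{1-(d+1)\alpha}.\qedhere
\]
\end{proof}

\subsection{Decentralization}
Now let the clients run a deterministic protocol on a complete network, with inputs in a known set $\PP$ and at most $f$ Byzantine participants. The protocol has deficit $s$ if every good client outputs a point of $K=(1-s)\conv(\text{good inputs})+s\PP$. \emph{Exact consensus} requires equal outputs. \emph{Approximate consensus} requires, for each $\varepsilon>0$, a protocol whose outputs are within distance $\varepsilon$ of one another.

We use two standard primitives for $n>3f$. Synchronous Byzantine broadcast \cite{lsp} gives all good clients the same value from a sender, and this is the true value if the sender is good. Asynchronous reliable broadcast \cite{bracha} delivers at most one message per sender and round. It delivers the message of a good sender, and whatever it delivers to one good client it eventually delivers to all.

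\begin{theorem}[Consensus]\label{thm:consensus}
Let $n>3f$. Synchronous exact consensus with deficit $s$ is possible for every $\PP\subset\R^d$ iff $s\ge\gamma_{d+1}(n,f)$. Asynchronous approximate consensus with deficit $s$ is possible for every $\PP\subset\R^d$ iff $s\ge\gamma_{d+1}(n-f,f)$.
\end{theorem}
\begin{proof}
For the lower bounds, we may assume that the game value is positive.

\emph{Synchronous case.} The clients broadcast their inputs, replace invalid ones by a fixed point of $\PP$, and apply the rule of Theorem~\ref{thm:exact}. Conversely, run a protocol without faults on the instance that Lemma~\ref{lem:hard} builds from an optimal game. This run is also legal when $B_i$ is Byzantine. The common output $\w$ thus has $\sigma_{B_i}(\w)\le s$ for every $i$, and so $s\ge\gamma_{d+1}(n,f)$.

\emph{Asynchronous protocol.} We use verified averaging, as in \cite{tv,xv}. In round $0$, each client reliably broadcasts its input, which is accepted if it lies in $\PP$. In each later round, a client waits until it has accepted $n-f$ values of the previous round, and reliably broadcasts the set $S$ of their senders. A receiver checks that $|S|=n-f$, waits until it has accepted the same values, and then computes and accepts the sender's new value. In round $1$ this value is the output of the optimal rule for $n-f$ updates with $f$ bad ones. In later rounds it is the average.

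By induction, a value accepted by one good client is eventually accepted by all, so no good client waits forever. All accepted values of round $1$ lie in $K$, and by convexity so do all later ones. Two sets of senders satisfy $|S\setminus S'|\le f$, so each averaging round multiplies the diameter by at most $f/(n-f)<1/2$. After enough rounds, each client outputs its own value.

\emph{Asynchronous lower bound.} Give the first $n-f$ clients the instance of Lemma~\ref{lem:hard} with $v=\gamma_{d+1}(n-f,f)$, and let the others crash at the start. The outputs $\y_1,\dots,\y_{n-f}\in\PP$ are within $\varepsilon$ of one another. They are also the outputs of a run in which $B_i$ is Byzantine, while the last $f$ clients are good but slow and hold copies of an input outside $B_i$. Hence $\y_j[i]\le s$ for $j\notin B_i$. It follows that $\y_1[i]\le s+\varepsilon$ for every $i$, and $v=\langle c,\y_1\rangle\le s+\varepsilon$.
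\end{proof}

At $s=0$, the two conditions become the thresholds $n>(d+1)f$ and $n>(d+2)f$ of \cite{vg,mh}.

\section{Analysis of Filters and Lifts}\label{sec:analysis}
Theorem~\ref{thm:exact} concerns the worst set $\PP$. We first bound what any other set can gain, and then study the FSM polytope and the Euclidean ball. The last subsection turns to $\mathsf{SafeGM}$.

\begin{proposition}[Every filter]\label{prop:every}
Let $\PP$ have dimension $d$. If $n>(d+1)f$, then $s_{\PP}(n,f)=0$. Otherwise,
\[
\frac1{\lceil n/f\rceil}\ \le\ s_{\PP}(n,f)\ \le\ \frac fn.
\]
\end{proposition}
\begin{proof}
Theorem~\ref{thm:exact} gives everything except the lower bound, for which we use the classical maximum-volume argument. Let $m=\lceil n/f\rceil\le d+1$. Map $\PP$ linearly onto a full-dimensional body in $\R^{m-1}$, and take a simplex of maximum volume in that body. Its barycentric coordinates are at most $1$ on the body, since otherwise replacing a vertex would increase the volume. Pull them back to affine functions $\phi_1,\dots,\phi_m$ on $\PP$, whose sum is $1$. Split the clients into $m$ nonempty groups of size at most $f$, and let group $i$ submit a preimage of vertex $i$. Then $\phi_i$ is a witness for group $i$, and every $\w$ has $\phi_i(\w)\ge1/m$ for some $i$.
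\end{proof}

Once exact safety is impossible, the bound of the mean is thus within a factor $1+f/n$ of optimal, whatever the filter.

\subsection{The FSM Polytope}\label{sec:fsm}
In \cite{defsm}, the domain is $\PP_{d,r}=\{\x\in[0,1]^d:\sum_e\x[e]\le r\}$, and the filter admits only the set $\mathcal V_r$ of binary vectors with exactly $r$ ones. We show that these restricted updates already force deficit $f/n$.

Call a family of $f$-subsets of an $N$-set \emph{balanced} if some distribution on it covers each point with probability $f/N$. Its \emph{degree} is the largest number of its sets that contain one point. Put $\ell=10\log_2f+11$. Part (i) of the next lemma is systematic sampling \cite{madow}, and we do not optimize the bound in part (ii).

\begin{lemma}[Small balanced families]\label{lem:balanced}
(i) If $f/N=a/b\le1$ in lowest terms, there is a balanced family with at most $b$ sets and degree at most $a$.
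(ii) If $f\le N/2$, there is one with at most $N/f-2+\ell$ sets and degree at most $\ell$.
\end{lemma}
\begin{proof}
(i) Arrange $b$ equal groups in a cycle, and take the unions of $a$ consecutive groups.

(ii) Set aside $\lfloor N/f\rfloor-2$ disjoint $f$-sets, each with probability $f/N$. It remains to balance $N'\in[2f,3f)$ points with at most $\ell$ sets. Put $\theta=f/N'\in(1/3,1/2]$. It is enough to split these points into at most $\ell$ groups and to find a random union of groups, always of size $f$, that contains each group with probability $\theta$. Indeed, the indicator vectors of such unions lie in a hyperplane, so by Carath\'eodory's theorem no more sets than groups are needed. If $N'<9$, singletons will do.

Otherwise, let $L$ be maximal with $9(2^{L+1}-1)\le N'$. Expanding the remainder in binary gives $N'=\sum_{i=0}^LK_i2^i$, with $K_i\in\{9,10\}$ for $i<L$ and $9\le K_L\le26$. Use $K_i$ groups of size $2^i$. Since $2^L<f/3$, there are at most $10L+26\le\ell$ groups. Let $S_i=\theta\sum_{h<i}K_h2^h$. Round $S_i$ at random to a neighboring integer $T_i\equiv f\pmod{2^i}$, so that $\E T_i=S_i$ and $|T_i-S_i|<2^i$. Then $T_0=0$ and $T_{L+1}=f$. The integer $(T_{i+1}-T_i)/2^i$ is within $3$ of its mean $\theta K_i$, and so lies in $[0,K_i]$. Choose that many groups of size $2^i$ uniformly at random.
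\end{proof}

A balanced family on $n$ points is a game of value $f/n$. Hence $s_d(n,f)=f/n$ as soon as $f\le n/2$ and $d\ge n/f+10\log_2f+8$. The FSM polytope behaves similarly.

\begin{theorem}[The mean is optimal for FSM]\label{thm:fsm}
Suppose that either
(a) $f/n=p/q\le1/2$ in lowest terms, $r\ge p$, and $d\ge r+q-p$; or
(b) $f\le n/3$, $r\ge\ell$, and $d\ge r+n/f+\ell$.
Then there are updates in $\mathcal V_r$ and a distribution on bad sets of size $f$ under which every $\w\in\PP_{d,r}$ has expected deficit at least $f/n$.
\end{theorem}
\begin{proof}
Fix a set $B_0$ of $f$ clients. By Lemma~\ref{lem:balanced}, the other $n-f$ clients carry a balanced family $B_1,\dots,B_k$ with $k\le d-r$ and degree at most $r$. Let $c_1,\dots,c_k$ be its probabilities. Set $\w_j[e]=\one[j\in B_e]$ for $e=1,\dots,k$, and use the remaining coordinates to complete each update to exactly $r$ ones. The functions
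\[
\phi_e(\x)=\x[e]\quad(1\le e\le k),\qquad
\phi_0(\x)=1-\frac{n-f}{f}\sum_{e=1}^kc_e\,\x[e]
\]
are witnesses for $B_e$ and $B_0$, respectively. They satisfy $\frac fn\phi_0+\frac{n-f}n\sum_ec_e\phi_e\equiv\frac fn$. Choose the bad set with these coefficients as probabilities, and apply \eqref{eq:lower}.
\end{proof}

\subsection{The Euclidean Ball}\label{sec:ball}
For real-valued updates, a natural filter is a bound on the norm. Here the steps at unit fractions survive in every dimension.

\begin{theorem}[Dimension-free gain for the ball]\label{thm:ball}
There is an absolute constant $\kappa\in(0,1]$ such that the Euclidean unit ball $\PP$ of any dimension satisfies, for all $1\le f<n$,
\[
s_{\PP}(n,f)\ \le\ \frac fn-\kappa\Big(\frac fn-\frac1{\lceil n/f\rceil}\Big).
\]
\end{theorem}

By Proposition~\ref{prop:every}, this determines the gain over $f/n$ up to the factor $\kappa$ whenever $n\le(d+1)f$. The idea of the proof is that an instance on which the mean is almost optimal consists of tight clusters of about $f$ clients each. If $f$ does not divide $n$, some client is left over, and that one client yields a contradiction.

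\begin{proof}
If $f$ divides $n$, the mean suffices. If $f\ge n/2$, the center of the ball has deficit at most $1/2$. So let $\tau=n/f>2$ and $\Delta=\lceil\tau\rceil-\tau>0$. The deficit grows with $B$, so we consider only sets of size $f$.

\emph{A certificate.} Let $\z$ minimize $\max_B\dist(\z,H_B)$, with minimum $\delta$. We may take $\z\in\PP$, since projecting onto $\PP$ increases none of these distances. The point $\z/(1+\delta)$ has deficit at most $s\triangleq\delta/(1+\delta)$ for every $B$, so it is enough to bound $s$. Assume that $\delta>0$. For each set $B_i$ attaining the maximum, let $\bv_i$ be the unit vector from the nearest point of $H_{B_i}$ toward $\z$. These vectors are the gradients of the active distances, so optimality gives a probability vector $a$ with $\sum_ia_i\bv_i=\mathbf0$.

Put $h_i=1+\delta-\langle\bv_i,\z\rangle$. The nearest-point property gives $1-\langle\bv_i,\w_j\rangle\ge h_i$ for $j\notin B_i$, and so $0<h_i\le2$. Define
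\[
\phi_i(\x)=1-\frac{1-\langle\bv_i,\x\rangle}{h_i},\qquad c_i=\frac{a_ih_i}{1+\delta}.
\]
Then $\phi_i$ is a witness for $B_i$, the vector $c$ is a probability vector, and
\begin{equation}\label{eq:cert}
\sum_ic_i\phi_i\equiv s,\qquad\sum_i\frac{c_i}{h_i}\le1.
\end{equation}
Let $e_i(j)=\one[j\in B_i]-\phi_i(\w_j)\ge0$ and $\eta_i=\frac1f\sum_je_i(j)$. By \eqref{eq:cert}, $\bar\eta\triangleq\sum_ic_i\eta_i=1-s\tau$. If $\bar\eta\ge\kappa\Delta/\tau$, then $s\le1/\tau-\kappa\Delta/\tau^2$, which implies the theorem. Suppose therefore that
\[
\bar\eta<\kappa\Delta/\tau.
\]
Below, $O(\cdot)$ hides absolute constants, and $\kappa$ is small compared with their reciprocals. In particular, $1/(2\tau)\le s\le1/\tau$.

\emph{Radii.} Lift each update to the unit vector $\tilde\w_j=(\w_j,\sqrt{1-\|\w_j\|^2})$, and identify $\bv_i$ with $(\bv_i,0)$. With $\rho_i=\sqrt{2h_i}\le2$, we have
\begin{equation}\label{eq:metric}
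\|\tilde\w_j-\bv_i\|^2=\rho_i^2\big(\one[j\notin B_i]+e_i(j)\big).
\end{equation}
Call $i$ \emph{regular} if $\eta_i\le10^{-5}$. The other indices have total weight at most $10^5\bar\eta<1/2$. By \eqref{eq:cert}, some regular $i'$ therefore has $h_{i'}\ge1/2$, that is, $\rho_{i'}\ge1$.

Let $i$ be any regular index. By \eqref{eq:metric}, all but $10^{-5}f$ of the lifted updates lie within $\sqrt2\rho_i$ of $\bv_i$. Also, all but $16\cdot10^{-5}f$ of those in $B_{i'}$ lie within $\rho_{i'}/4$ of $\bv_{i'}$. The first group thus contains a point within $\rho_{i'}/4$ of $\bv_{i'}$. Since $n-f>f$, it also contains a point outside $B_{i'}$, at distance at least $\rho_{i'}$ from $\bv_{i'}$. Hence $2\sqrt2\rho_i\ge3\rho_{i'}/4$, and $\rho_i>1/4$. Consequently, every client whose lifted update is within $1/4$ of $\bv_i$ belongs to $B_i$.

\emph{Clusters.} For regular $i$, define the core $C_i=\{j:\|\tilde\w_j-\bv_i\|\le1/40\}\subseteq B_i$. By \eqref{eq:metric},
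\begin{equation}\label{eq:core}
|B_i\setminus C_i|\le6400\,\eta_if,\qquad\text{and so}\qquad|C_i|\ge f/2.
\end{equation}
Suppose that $i,i'$ are regular and $\|\bv_i-\bv_{i'}\|\le1/5$. Then $C_{i'}\subseteq B_i\cap B_{i'}$. Averaging the inequality $\|\bv_i-\bv_{i'}\|^2\le2\|\tilde\w_j-\bv_i\|^2+2\|\tilde\w_j-\bv_{i'}\|^2$ over $j\in C_{i'}$ gives
\[
\|\bv_i-\bv_{i'}\|^2\le16(\eta_i+\eta_{i'})<1/100.
\]
Being within distance $1/5$ is therefore an equivalence relation on the regular indices. Let $I_1,\dots,I_L$ be its classes. Cores from different classes are disjoint.

For $i,i'$ in one class, at least $n-3f/2\ge f/2$ clients lie outside $B_i\cup B_{i'}$. One of them has $e_i(j)+e_{i'}(j)\le2(\eta_i+\eta_{i'})$. For this client, $1-\langle\bv_i,\w_j\rangle=h_i(1+e_i(j))$, and likewise for $i'$. Hence $|h_i-h_{i'}|\le\|\bv_i-\bv_{i'}\|+4(\eta_i+\eta_{i'})$. Measure an affine function by the Euclidean norm of its $d+1$ coefficients. Since $h_i,h_{i'}\ge1/32$, we obtain
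\begin{equation}\label{eq:close}
\|\phi_i-\phi_{i'}\|^2=O(\eta_i+\eta_{i'}).
\end{equation}

\emph{Counting the clusters.} Let $M_l=\sum_{i\in I_l}c_i$, and let $C$ be the core of some index in $I_l$. We have $C\subseteq B_i$ for $i\in I_l$. For every other $i$, we have $|C\cap B_i|=O(\eta_if)$: this follows from \eqref{eq:core} if $i$ is regular, and from $|C|\le f$ if it is not. Averaging $s=\sum_ic_i(\one[j\in B_i]-e_i(j))$ over $j\in C$ gives $M_l=s+O(\bar\eta)$. Thus
\[
\frac1{4\tau}\le M_l\le\frac2\tau.
\]
Each class therefore contains an index whose $\eta$-value is at most $4\tau\sum_{i\in I_l}c_i\eta_i$. The cores of these $L$ indices are disjoint, so \eqref{eq:core} gives $n\ge f\,(L-O(\tau\bar\eta))$. It follows that $L\le\tau+O(\kappa\Delta)<\lceil\tau\rceil$. Since $L$ is an integer, $Lf<n$.

\emph{A client is left over.} We finish with a stratified form of Maurey's sampling argument \cite{pisier}. Independently for each $l$, choose $i_l\in I_l$ with probabilities $c_i/M_l$, and put $\Phi=\sum_lM_l\phi_{i_l}$. Its expectation $\bar\Phi$ is the sum of $c_i\phi_i$ over the regular indices. By \eqref{eq:cert} and $\phi_i\le1$, we have $\bar\Phi\ge s-10^5\bar\eta\ge1/(4\tau)$ on $\PP$. However, $Lf<n$, so in every outcome some client $j$ avoids all the sets $B_{i_l}$ and has $\Phi(\w_j)\le0$. Hence $\sqrt2\,\|\Phi-\bar\Phi\|\ge1/(4\tau)$ always. Independence and \eqref{eq:close} now give
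\[
\frac1{32\tau^2}\ \le\ \E\|\Phi-\bar\Phi\|^2
=\sum_l\frac12\sum_{i,i'\in I_l}c_ic_{i'}\|\phi_i-\phi_{i'}\|^2
=O\Big(\sum_lM_l\sum_{i\in I_l}c_i\eta_i\Big)
=O\Big(\frac{\kappa}{\tau^2}\Big).
\]
This is a contradiction for small $\kappa$.
\end{proof}

\textbf{Remark (no-dimension centerpoints). } Let $n>m\ge2$ be integers and $f=\lceil n/m\rceil-1$. The proof gives $s\le(1-\kappa)/m+\kappa/(m+1)$, and hence $\delta\le1/(m-1+\kappa/2)$. A half-space that contains the ball of radius $\delta$ around $\z$ meets every $H_B$, so it holds at least $n/m$ points. The radius $1/\sqrt m$ of \cite{abmt} can thus be replaced by $1/(m-1+\kappa/2)$, which is smaller for all $m\ge3$. The mean alone, suitably rescaled, gives $1/(m-1)$. A regular simplex with $m+1$ vertices shows that $1/m$ is necessary.

\subsection{The Price of a Projected Certificate}
The Tukey depth of a point is the least number of data points in a closed half-space containing it. Let $\Pi:\R^d\to\R^k$ be linear, and put $\bu_j=\Pi\w_j$. Call a convex combination $\sum_j\lambda_j\w_j$ a \emph{$t$-certified lift} if $\sum_j\lambda_j\bu_j$ has depth greater than $t$ among the $\bu_j$. By \cite[Lemma~1]{defsm}, on $n$ distinct valid updates, $\mathsf{SafeGM}$ returns such a lift with $k=2$ and $t=\lceil n/3\rceil-1$, and its deficit is at most $f/\lceil n/3\rceil$.

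\begin{theorem}[Optimal certified lift]\label{thm:lift}
Let $t\ge0$ be an integer with $n>(k+1)t$, and put $q_f=\min\{1,f/(n-kt)\}$.

(i) Some $t$-certified lift, with coefficients that depend only on the $\bu_j$, has $\sigma_B\le q_{|B|}$ for every $B$.

(ii) For every $\varepsilon>0$, all sufficiently large $r$, and $d\ge(k+1)(r-1)+n$, there are distinct updates in $\mathcal V_r$ with the following property. Let $\Pi$ have i.i.d.\ centered Gaussian entries. For every rule that returns a $t$-certified lift and every $f<n$, some set $B$ of size $f$, fixed before $\Pi$ is drawn, has $\E\,\sigma_B\ge q_f-\varepsilon$ in $\PP_{d,r}$.
\end{theorem}
\begin{proof}
(i) Consider the hulls $\conv\{\bu_j:j\notin T\}$ with $|T|=t$, together with the set $Z$ of convex combinations of the $\bu_j$ whose coefficients are at most $1/(n-kt)$. Any $k+1$ of the hulls share a data point. Any $k$ of them share at least $n-kt$ data points, whose mean lies in $Z$. By Helly's theorem, some point of $Z$ lies in all the hulls. Its depth exceeds $t$, since a half-space with at most $t$ data points misses one of the hulls. Use its coefficients and apply \eqref{eq:upper}.

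(ii) \emph{The instance.} Split the clients into a group $J_0$ of size $n-kt$ and groups $J_1,\dots,J_k$ of size $t$. Choose disjoint sets $A_0,\dots,A_k$ of $r-1$ coordinates, and one further coordinate $e_j$ for each client. A client $j\in J_i$ submits the indicator of $A_i\cup\{e_j\}$. The function $1-\sum_{j\notin B}\x[e_j]$ is a witness for $B$, so every lift has $\sigma_B\ge\lambda(B)$.

\emph{The lift concentrates on $J_0$.} After division by $\sqrt{r-1}$, which preserves depth, we have $\bu_j=\boldsymbol\xi_i+\boldsymbol\zeta_j/\sqrt{r-1}$ for $j\in J_i$. Here all the $\boldsymbol\xi_i$ and $\boldsymbol\zeta_j$ are i.i.d.\ Gaussian vectors. Almost surely, $\boldsymbol\xi_0,\dots,\boldsymbol\xi_k$ span a simplex, with barycentric coordinates $b_0,\dots,b_k$. Put
\[
\theta=\max_{i,j}\big|b_i(\bu_j)-\one[j\in J_i]\big|.
\]
The variable $\theta\sqrt{r-1}$ is finite and its law does not depend on $r$, so $\theta\to0$ in probability.

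Let $\bu=\sum_j\lambda_j\bu_j$ and $i\ge1$. The half-space $\{b_i\ge b_i(\bu)\}$ contains more than $t$ data points, hence one outside $J_i$. This gives $b_i(\bu)\le\theta$. On the other hand, $b_i(\bu)\ge\lambda(J_i)-\theta$. Therefore $\lambda(J_0)\ge1-2k\theta$, and for large $r$ every rule has $\E\lambda(J_0)\ge1-\varepsilon$.

\emph{The bad set.} If $f\ge|J_0|$, take $B\supseteq J_0$. Otherwise, the average of $\E\lambda(B)$ over the $f$-subsets $B$ of $J_0$ is at least $(1-\varepsilon)q_f$, so one of them will do.
\end{proof}

For $\mathsf{SafeGM}$ we have $n-2t\le\lceil n/3\rceil+2$, and $n-2t=\lceil n/3\rceil$ when $n\equiv1\pmod3$. Its bound is thus essentially attained for large $r$, despite deduplication and fresh projections. No other choice of a point of that depth, or of its coefficients, avoids this. Part (i) shows how much is recovered by asking for a smaller depth.

\section{Numerical Illustration}\label{sec:numbers}
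Table~\ref{tab:values} evaluates our results for $n=60$, the default number of clients in \cite{defsm}. The entries come from the theorems and involve no simulation. The value $2/5$ in $\R^3$ uses one row on $24$ clients, and three rows that each cover two of three groups of $12$.

\begin{table}[h]
\centering\footnotesize
\caption{Worst-case safety deficit for $n=60$, rounded to three decimals.}
\label{tab:values}
\begin{tabular}{lcccc}
\toprule
Rule and setting & $f=12$ & $f=18$ & $f=24$ & $f=27$\\
\midrule
Optimum in $\R^2$ (Theorem~\ref{thm:exact}) & 0 & 0 & 0.333 & 0.333\\
Optimum in $\R^3$ (Theorem~\ref{thm:exact}) & 0 & 0.250 & 0.400 & 0.400\\
One rule for all $f$ in $\R^2$, $t=12$ (Theorem~\ref{thm:graceful}) & 0 & 0.250 & 0.500 & 0.625\\
\midrule
Optimum for $\PP_{200,10}$, attained by the mean (Theorem~\ref{thm:fsm}) & 0.200 & 0.300 & 0.400 & 0.450\\
Best certified lift, $k=2$, $t=12$, $r\to\infty$ (Theorem~\ref{thm:lift}) & 0.333 & 0.500 & 0.667 & 0.750\\
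$\mathsf{SafeGM}$, lower bound as $r\to\infty$ (Theorem~\ref{thm:lift}) & 0.545 & 0.818 & 1 & 1\\
$\mathsf{SafeGM}$, upper bound of \cite{defsm} & 0.600 & 0.900 & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:fsm}(a) covers the parameters used in \cite{defsm}, namely $d=200$, $r=10$, and client rates $0.2$ and $0.3$. There each update in our instance has at least seven freely placed ones, so the updates can be made distinct. Our lower bounds concern the worst-case deficit, not the final submodular objective. They do not conflict with the advantage of $\mathsf{SafeGM}$ on the attacks tested in \cite{defsm}.

\section{Conclusions}\label{sec:conclusion}
The least safety deficit in dimension $d$ is the value of a win--lose game with $d+1$ rows. This formula continues the centerpoint theorem and the thresholds of vector consensus into the range where exact safety is impossible, and the same argument describes every guarantee available without knowledge of the Byzantine count. For FSM in the range of Theorem~\ref{thm:fsm}, the mean already has the best worst-case deficit. A proof that a depth-based rule has a smaller one must therefore assume something about the updates.

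For the Euclidean ball, we have determined the gain over the mean only up to a constant. We do not know whether Theorem~\ref{thm:ball} holds with $\kappa=1$. If it does, the ball has the smallest optimal deficit among all filters of its dimension.

\begin{thebibliography}{99}
\bibitem{rado} R.~Rado, A theorem on general measure, J. London Math. Soc. 21 (1946) 291--300.
\bibitem{vg} N.~H. Vaidya, V.~K. Garg, Byzantine vector consensus in complete graphs, in: PODC, 2013, pp. 65--73.
\bibitem{defsm} D.~A. Tran, D.~Truong, D.~Le, DeFSM: Robust and efficient decentralization of federated submodular maximization, arXiv:2611.11866 (2026).
\bibitem{rafiey} A.~Rafiey, Decomposable submodular maximization in federated setting, in: ICML, 2024.
\bibitem{mh} H.~Mendes, M.~Herlihy, Multidimensional approximate agreement in Byzantine asynchronous systems, in: STOC, 2013, pp. 391--400.
\bibitem{dp} K.~Dutta, K.~Pisula, Near-optimal centerpoints in polynomial time in the ambient dimension, arXiv:2611.24780 (2026).
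\bibitem{xv} Z.~Xiang, N.~H. Vaidya, Relaxed Byzantine vector consensus, arXiv:1601.08067 (2016).
\bibitem{cmms} M.~Cambus, D.~Melnyk, T.~Milentijevi\'c, S.~Schmid, Practical validity conditions for Byzantine-tolerant federated learning, arXiv:2605.15887 (2026).
\bibitem{ms} T.~Milentijevi\'c, S.~Schmid, Fast multidimensional approximate agreement with optimal resilience using ball validity, arXiv:2609.07599 (2026).
\bibitem{abmt} K.~Adiprasito, I.~B\'ar\'any, N.~H. Mustafa, T.~Terpai, Theorems of Carath\'eodory, Helly, and Tverberg without dimension, Discrete Comput. Geom. 64 (2020) 233--258.
\bibitem{km} G.~Koshevoy, K.~Mosler, Zonoid trimming for multivariate distributions, Ann. Statist. 25 (1997) 1998--2017.
\bibitem{sv} L.~Su, N.~H. Vaidya, Fault-tolerant multi-agent optimization: Optimal iterative distributed algorithms, in: PODC, 2016.
\bibitem{hipt} K.~A. Hansen, R.~Ibsen-Jensen, V.~V. Podolskii, E.~Tsigaridas, Patience of matrix games, arXiv:1206.1751 (2012).
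\bibitem{lsp} L.~Lamport, R.~Shostak, M.~Pease, The Byzantine generals problem, ACM Trans. Program. Lang. Syst. 4 (1982) 382--401.
\bibitem{bracha} G.~Bracha, Asynchronous Byzantine agreement protocols, Inform. and Comput. 75 (1987) 130--143.
\bibitem{tv} L.~Tseng, N.~H. Vaidya, Byzantine convex consensus: An optimal algorithm, arXiv preprint (2013).
\bibitem{madow} W.~G. Madow, On the theory of systematic sampling, II, Ann. Math. Statist. 20 (1949) 333--354.
\bibitem{pisier} G.~Pisier, Remarques sur un r\'esultat non publi\'e de B.~Maurey, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--1981.
\end{thebibliography}

\end{document}
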